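# A direct proof of the error estimates for the logarithmic barrier method in convex stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a finite horizon stochastic linear quadratic problem with bounded random coefficients, positive semidefinite state weights, a uniformly positive definite control weight and non-negative controls. Bonnans and Silva showed that a logarithmic barrier with parameter $\varepsilon$ produces an error $O(\varepsilon)$ in the cost and $O(\sqrt\varepsilon)$, in mean square norms, in the control, state and adjoint state. We give a shorter proof under the same assumptions and with the same constant in the cost estimate. It compares the penalized solution with a convex combination of itself and the exact solution. It uses no minimum principle, no multiplier and no derivative of the barrier functional.

**Key-words:** Stochastic control, linear quadratic problems, control constraints, logarithmic barrier, central path.

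## 1 Introduction

Stochastic linear quadratic (LQ) problems are a basic model in control theory and in finance, where they describe mean-variance portfolio selection [13]. Their unconstrained theory goes back to the 1960s (see e.g. [11]). Controls restricted to a cone were treated by Hu and Zhou [6] through extended Riccati equations. Another way to handle the constraint $u\ge 0$, for a control with $m$ components and a cost $J_0$, is to solve the penalized problem

$$\text{Minimize }\ J_0(u)-\varepsilon\,\mathbb E\int_0^T\sum_{i=1}^m\log u^i(t)\,\mathrm dt$$

and to let $\varepsilon\downarrow0$. One then wants to compare its solution $u_\varepsilon$ with the constrained minimizer $u_0$.

For deterministic problems, this question was studied by Weiser [10] and by Alvarez, Bolte, Bonnans and Silva [1]. For strongly convex stochastic LQ problems with bounded coefficients, Bonnans and Silva [3, Theorem 3] proved that

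$$J_0(u_\varepsilon)-J_0(u_0)\le\varepsilon mT,$$

and that the squared errors in the control, state and adjoint state are $O(\varepsilon)$. Their proof, the only one we know in this setting, extends the duality argument of convex programming [4, Section 11.2]. First, the stochastic minimum principle gives a pointwise lower bound for $u_\varepsilon$, which shows that $\varepsilon/u_\varepsilon$ is square integrable. Next, the minimum principle for an auxiliary problem gives the value of the dual function at $\varepsilon/u_\varepsilon$. Weak duality then yields the cost estimate.

In finite dimensions there is also a classical primal proof, based on the inequality $\langle\nabla F(x),x'-x\rangle\le\nu$ for a barrier $F$ with parameter $\nu$ (see [8] and [7, Section 5.3]). Like the dual proof, it starts from the stationarity equation of the penalized problem. In $L^2$ that equation needs a separate justification, since the non-negative cone has empty interior. For barrier methods with state constraints, Schiela [9] works with subdifferentials of the barrier. The recent framework of Azmi and De Marchi [2] assumes that the cone has interior points.

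In this note we prove the theorem of [3] without any stationarity equation. Since $u_0\ge0$,

$$(1-\theta)u_\varepsilon+\theta u_0\ \ge\ (1-\theta)u_\varepsilon\qquad\text{for }\theta\in(0,1).$$

Moving a fraction $\theta$ of the way from $u_\varepsilon$ to $u_0$ therefore raises the penalty by at most $-\varepsilon mT\log(1-\theta)$. By convexity, it lowers $J_0$ by at least $\theta[J_0(u_\varepsilon)-J_0(u_0)]$. As $u_\varepsilon$ is optimal, the second quantity cannot exceed the first, and the cost estimate follows when $\theta\downarrow0$.

This is a difference quotient form of the primal argument, and the bound on the barrier along a segment is known (see the remark after Lemma 1). Our contribution is the observation that this bound replaces both lemmas of [3], the duality step and every use of the minimum principle. From stochastic analysis we need only the well-posedness and a priori bounds for linear equations, which [3] also quotes.

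Section 2 states the two problems and checks that they are well posed. Section 3 proves the error estimates.

## 2 Problem Statement and Standard Estimates

We write $|\cdot|$ for Euclidean norms and $x^i$ for the coordinates of a vector $x$. Inequalities between vectors are componentwise, and bounds on coefficient matrices refer to the operator norm. Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)_{0\le t\le T}$. All processes are progressively measurable. We denote by $L^2_{\mathcal F}$ and $L^{2,\infty}_{\mathcal F}$ the spaces of processes for which, respectively,

$$\|v\|_2^2:=\mathbb E\int_0^T|v(t)|^2\,\mathrm dt,\qquad \|v\|_{2,\infty}^2:=\mathbb E\sup_{t\in[0,T]}|v(t)|^2$$

is finite. Let $\mathcal U$ be the Hilbert space of $\mathbb R^m$-valued processes in $L^2_{\mathcal F}$, and let

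$$\mathcal U^+:=\{u\in\mathcal U:\ u\ge0\ \text{ a.e. in }[0,T]\times\Omega\}.$$

Given a square integrable, $\mathcal F_0$-measurable $x_0$, the $\mathbb R^n$-valued state $y_u$ associated with $u\in\mathcal U$ solves

$$\mathrm dy=(A_0y+B_0u+D_0)\,\mathrm dt+\sum_{i=1}^d(A_iy+B_iu+D_i)\,\mathrm dW^i,\qquad y(0)=x_0.\tag{1}$$

The cost involves symmetric matrix processes $R$ and $C$, of orders $m$ and $n$, and a symmetric $\mathcal F_T$-measurable matrix $M$ of order $n$. The assumptions are those of [3]:

**(H1)** The processes $A_i,B_i,D_i$, $i=0,\dots,d$, are bounded by a constant $\bar D$.

**(H2)** The matrices $R,C,M$ are positive semidefinite and bounded by a constant $\bar C$. Moreover, $R\succeq\alpha I$ a.e. for some constant $\alpha>0$.

We use two textbook results on linear equations (see [12, Chapter 1, Section 6, and Chapter 7, Section 2]). Under **(H1)**, they hold with a constant $L$ depending only on $T,\bar D,n,d$.

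*Forward equation.* Let $\xi$ be square integrable and $\mathcal F_0$-measurable, and let $b_0,\dots,b_d\in L^2_{\mathcal F}$. The equation

$$\mathrm dz=(A_0z+b_0)\,\mathrm dt+\sum_{i=1}^d(A_iz+b_i)\,\mathrm dW^i,\qquad z(0)=\xi,$$

has a unique continuous solution $z\in L^{2,\infty}_{\mathcal F}$, and

$$\|z\|_{2,\infty}^2\le L\Big(\mathbb E|\xi|^2+\sum_{i=0}^d\|b_i\|_2^2\Big).\tag{2}$$

*Backward equation.* Let $\eta$ be square integrable and $\mathcal F_T$-measurable, and let $h\in L^2_{\mathcal F}$. The equation

$$\mathrm dp=-\Big(A_0^\top p+\sum_{i=1}^dA_i^\top q^i+h\Big)\mathrm dt+\sum_{i=1}^dq^i\,\mathrm dW^i,\qquad p(T)=\eta,\tag{3}$$

has a unique solution with $p\in L^{2,\infty}_{\mathcal F}$ continuous and $q=(q^1,\dots,q^d)\in L^2_{\mathcal F}$, and

$$\|p\|_{2,\infty}^2+\|q\|_2^2\le L\big(\mathbb E|\eta|^2+\|h\|_2^2\big).\tag{4}$$

### 2.1 The initial problem

For a reference trajectory $\bar y\in L^{2,\infty}_{\mathcal F}$, set

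$$J_0(u):=\tfrac12\,\mathbb E\left(\int_0^T\big[u^\top Ru+(y_u-\bar y)^\top C(y_u-\bar y)\big]\mathrm dt+y_u(T)^\top My_u(T)\right).\tag{5}$$

The factors $\frac12$ are placed differently in [3]. Remark (i) after Theorem 2 shows that this does not affect the result. The initial problem is

$$\text{Min }J_0(u)\quad\text{subject to }u\in\mathcal U^+.\tag*{$(\mathcal{CP})_0$}$$

The *adjoint state* $(p_u,q_u)$ is the solution of (3) with $h=C(y_u-\bar y)$ and $\eta=My_u(T)$.

Let $u,v\in\mathcal U$. The difference $y_u-y_v$ solves the forward equation with $\xi=0$ and $b_i=B_i(u-v)$. The difference of the adjoint states solves the backward equation with $h=C(y_u-y_v)$ and $\eta=M(y_u-y_v)(T)$. Hence (2) and (4) give

$$\|y_u-y_v\|_{2,\infty}^2\le L_1\|u-v\|_2^2,\qquad \|p_u-p_v\|_{2,\infty}^2+\|q_u-q_v\|_2^2\le L_2\|y_u-y_v\|_{2,\infty}^2,\tag{6}$$

where $L_1:=(d+1)\bar D^2L$ and $L_2:=(1+T)\bar C^2L$.

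The map $u\mapsto y_u$ is affine and, by (6), continuous. Thus $J_0$ is continuous. Every quadratic form $Q$ satisfies

$$Q((1-\theta)a+\theta b)=(1-\theta)Q(a)+\theta Q(b)-\theta(1-\theta)Q(a-b).$$

Applying this to the three terms of (5) and using **(H2)**, we get, for $\theta\in[0,1]$,

$$J_0((1-\theta)u+\theta v)\le(1-\theta)J_0(u)+\theta J_0(v)-\tfrac\alpha2\,\theta(1-\theta)\|u-v\|_2^2.\tag{7}$$

So $J_0$ is strongly convex, and it has a unique minimizer $u_0$ on the closed convex set $\mathcal U^+$.

### 2.2 The penalized problem

With the convention $-\log0=+\infty$, define on $\mathcal U^+$ the barrier

$$\Phi(u):=-\mathbb E\int_0^T\sum_{i=1}^m\log u^i(t)\,\mathrm dt.$$

For $\varepsilon>0$, the penalized problem is

$$\text{Min }J_\varepsilon(u):=J_0(u)+\varepsilon\Phi(u)\quad\text{subject to }u\in\mathcal U^+.\tag*{$(\mathcal{CP})_\varepsilon$}$$

For completeness we include the usual existence argument (compare [1, 3]). Write

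$$\Phi(u)=\mathbb E\int_0^T\sum_{i=1}^m(u^i-\log u^i)\,\mathrm dt-\mathbb E\int_0^T\sum_{i=1}^mu^i\,\mathrm dt.$$

The first term has a non-negative convex integrand. It is lower semicontinuous by Fatou's lemma, applied along a.e. convergent subsequences. The second term is linear and continuous. Thus $\Phi$ takes values in $\mathbb R\cup\{+\infty\}$, and $J_\varepsilon$ is strongly convex and lower semicontinuous. It is also finite at $u\equiv(1,\dots,1)$. Hence it has a unique minimizer $u_\varepsilon$ on $\mathcal U^+$, and $\Phi(u_\varepsilon)$ is finite.

For $\varepsilon\ge0$ we abbreviate $(y_{u_\varepsilon},p_{u_\varepsilon},q_{u_\varepsilon})$ to $(y_\varepsilon,p_\varepsilon,q_\varepsilon)$.

## 3 Main Result

The error estimates rest on the following property of the barrier.

**Lemma 1.** *For all $u,v\in\mathcal U^+$ and $\theta\in(0,1)$,*

$$\Phi((1-\theta)u+\theta v)\le\Phi(u)-mT\log(1-\theta).\tag{8}$$

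*Proof.* Since $v^i\ge0$, we have $-\log((1-\theta)u^i+\theta v^i)\le-\log u^i-\log(1-\theta)$ a.e. Sum over $i$ and integrate over $[0,T]\times\Omega$. $\square$

**Remark.** In finite dimensions, (8) is a classical property of self-concordant barriers, with the barrier parameter in place of $mT$ (see [8, Section 2.3]). In online learning and mirror descent it serves to shift a boundary minimizer slightly towards an interior starting point, which corresponds to $\theta$ close to $1$. See De Marchi, Malitsky and Taylor [5, Section 3.2] and the references in that paper. We apply it at the penalized minimizer, with $\theta$ close to $0$.

We can now prove [3, Theorem 3], with an additional non-negative term on the left of the cost estimate.

**Theorem 2.** *Under **(H1)** and **(H2)**, for every $\varepsilon>0$,*

$$J_0(u_\varepsilon)-J_0(u_0)+\tfrac\alpha2\|u_\varepsilon-u_0\|_2^2\le\varepsilon mT,\tag{9}$$

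$$\|u_\varepsilon-u_0\|_2^2+\|y_\varepsilon-y_0\|_{2,\infty}^2+\|p_\varepsilon-p_0\|_{2,\infty}^2+\|q_\varepsilon-q_0\|_2^2\le K\varepsilon,\tag{10}$$

*where $K:=2mT(1+L_1+L_1L_2)/\alpha$.*

*Proof.* Let $\theta\in(0,1)$ and $w:=(1-\theta)u_\varepsilon+\theta u_0\in\mathcal U^+$. The value $J_\varepsilon(u_\varepsilon)$ is finite and minimal, so (7) and (8) give

$$0\le J_\varepsilon(w)-J_\varepsilon(u_\varepsilon)\le\theta\big[J_0(u_0)-J_0(u_\varepsilon)\big]-\tfrac\alpha2\,\theta(1-\theta)\|u_\varepsilon-u_0\|_2^2-\varepsilon mT\log(1-\theta).$$

Divide by $\theta$ and let $\theta\downarrow0$. Since $-\log(1-\theta)/\theta\to1$, we obtain (9).

As $J_0(u_\varepsilon)\ge J_0(u_0)$, inequality (9) gives $\|u_\varepsilon-u_0\|_2^2\le2\varepsilon mT/\alpha$. Together with (6), this proves (10). $\square$

**Remarks.** (i) *Normalization.* Read literally, formulas (7)–(9), (13) and (14) of [3] are obtained from ours by replacing $(R,\varepsilon)$ with $(R/2,\varepsilon/2)$ in the costs, and $C$ with $2C$ in the adjoint equation. The first change preserves **(H2)**, with $\alpha/2$ in place of $\alpha$. The second at most multiplies $L_2$ by $4$, because the adjoint state enters the proof only through (6). Both estimates of [3, Theorem 3] therefore hold under that reading too, with cost error at most $\varepsilon mT/2$.

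(ii) *Sharpness.* If $C=0$, $M=0$ and $R=\alpha I$, pointwise minimization gives $u_0=0$ and $u_\varepsilon^i\equiv\sqrt{\varepsilon/\alpha}$. Then (9) is an equality, and $\|u_\varepsilon-u_0\|_2^2=\varepsilon mT/\alpha$. So neither the constant $mT$ in (9) nor the order in (10) can be improved in general.

(iii) *Integrability of $1/u_\varepsilon$ plays no role.* Theorem 2 and its proof are unchanged if, in both problems, $\mathcal U^+$ is replaced by a closed convex subset on which $\Phi$ is not identically $+\infty$. For example, take $m=1$, $R=1$, $C=0$, $M=0$ and the constraint $0\le u(t)\le t$. Then $u_\varepsilon(t)=\min\{t,\sqrt\varepsilon\}$. The estimates hold, although the process $\varepsilon/u_\varepsilon$, which serves as the multiplier in [3], is not even integrable.

## References

[1] F. Alvarez, J. Bolte, J.F. Bonnans, and F.J. Silva. Asymptotic expansions for interior penalty solutions of control constrained linear-quadratic problems. *Math. Program.*, 135:473–507, 2012.

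[2] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[3] J.F. Bonnans and F.J. Silva. Error estimates for the logarithmic barrier method in stochastic linear quadratic optimal control problems. *INRIA Report RR-7455*, 2010.

[4] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[5] A. De Marchi, Y. Malitsky, and A.B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.

[6] Y. Hu and X.Y. Zhou. Constrained stochastic LQ control with random coefficients, and application to portfolio selection. *SIAM J. Control Optim.*, 44:444–466, 2005.

[7] Y. Nesterov. *Lectures on Convex Optimization*. Second edition, Springer, 2018.

[8] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

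[9] A. Schiela. Barrier methods for optimal control problems with state constraints. *ZIB-Report 07-07*, 2007.

[10] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.

[11] W.M. Wonham. On a matrix Riccati equation of stochastic control. *SIAM J. Control*, 6:681–697, 1968.

[12] J. Yong and X.Y. Zhou. *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.

[13] X.Y. Zhou and D. Li. Continuous-time mean-variance portfolio selection: A stochastic LQ framework. *Appl. Math. Optim.*, 42:19–33, 2000.
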